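# Streaming PCA against Adaptive Drift: The Exact Threshold for Weak Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming PCA in the Gaussian spiked model when an adversary watches the stream and moves the covariance by at most $\Gamma$ per sample. For fixed rank, known spectral gap $\delta$, known noise variance $\sigma^2$ and dimension $p\to\infty$, we find the exact drift at which all correlation with the principal subspace is lost. It is $\Gamma_c=\delta\,\kappa_c(\beta)/p$, where $\beta=\delta/\sigma^2$ and $\kappa_c$ is the value of a dimension-free variational problem.

Below $\Gamma_c$, a one-pass algorithm with $O(p^2)$ memory has constant time-averaged overlap with the subspace once the horizon exceeds a constant multiple of $p$. Above $\Gamma_c$, an adversary that reads only past samples defeats every algorithm for $\exp(p^{1/3})$ steps. We show that $\kappa_c\sim\frac{3\pi}{10\sqrt5}\beta^2$ as $\beta\to0$ and $\kappa_c\asymp\beta^{3/2}$ as $\beta\to\infty$. In contrast, a single spike of constant strength whose path is fixed in advance can be weakly tracked at $\Gamma=\delta\beta^2/(2p)$. Adaptivity therefore lowers the threshold for every $\beta$, by a factor that is unbounded in $\beta$.

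## 1 Introduction

Bienstock, Jeong, Shukla and Yun [1] introduced robust streaming PCA, motivated in part by attacks on power grid measurements. Their observations follow

$$x_t\sim\mathcal N(0,\;A_tA_t^\top+\sigma^2I),\qquad A_t\in\mathbb R^{p\times k},\tag{1}$$

and an adversary changes $A_tA_t^\top$ by at most $\Gamma$ per step. For slow drift and long horizons they obtain the error rate $(p\Gamma)^{1/3}$, up to logarithms and with the other parameters fixed.

This leaves two questions. First, the rate suggests that tracking breaks down at $\Gamma\asymp1/p$, but does not say where. Second, their adversary commits to a path before any sample is drawn. An attacker with access to the sensors can work out what each sample has revealed and move accordingly. How fast must such an attacker move in order to stay hidden?

We answer this exactly, for fixed $k$ and fixed $\beta=\delta/\sigma^2$ as $p\to\infty$. Write $\Gamma=\kappa\delta/p$.

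1. **(Lower bound; Section 4)** If $\kappa>\kappa_c(\beta)$, an adversary can erase information as fast as the samples supply it. No algorithm obtains nonvanishing overlap before time $\exp(p^{1/3})$ (Theorem 1).
2. **(Algorithm; Section 5)** If $\kappa<\kappa_c(\beta)$, a one-pass algorithm that knows the model parameters and stores a $p\times p$ matrix has constant average overlap over horizons $T\ge Kp$. This holds even if the adversary sees its state (Theorem 2).
3. **(Price of adaptivity; Section 6)** We have $\kappa_c\asymp\beta^2/\sqrt{1+\beta}$, with an explicit constant as $\beta\to0$ (Theorem 3). For one spike of constant strength, non-adaptive drift can be tracked at $\kappa=\beta^2/2>\kappa_c$ (Proposition 4).

The $\beta^2$ scaling comes from the BBP transition: PCA needs about $p/\beta^2$ samples before the spike has turned by a constant angle. Against an adaptive adversary, this reasoning gives the wrong exponent for strong signals.

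**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$, and $\langle M,N\rangle=\operatorname{tr}M^\top N$. The matrix $U_t$ is an orthonormal basis of $\operatorname{ran}(A_t)$. The distance $d$ between subspaces is the sine of their largest principal angle. Covariance, variance and standard deviation under $\mu$ are $\operatorname{Cov}_\mu$, $\operatorname{Var}_\mu$ and $\operatorname{sd}_\mu$.

## 2 Related work

**Phase transitions in PCA.** The threshold for a fixed spike is due to Baik, Ben Arous and Péché [2]; see [3] for singular vectors. Dey [4] locates the transition of Oja's algorithm for a fixed spike. Transitions for randomly moving signals have been studied in dynamic networks [5] and for diffusing targets [6]. In those models the motion does not react to the observations.

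**Drifting subspaces.** The closest work is [1], whose uncertainty set we use. At $\Gamma\asymp1/p$, its lower bound gives a constant error but does not exclude constant overlap, and its upper bounds are vacuous because of logarithmic factors. Luo et al. [7] bound the dynamic regret of Oja's algorithm against a drifting comparator. We know of no earlier sharp threshold for adaptive drift. Moitra, Perry and Wein [8] showed that a different kind of adversary shifts the threshold in community detection.

**Techniques.** Using feedback to re-randomize a signal from the observer's viewpoint is the idea of posterior matching [9], where there is no speed limit. Our invariant-set argument is in the spirit of viability theory [10]. The algorithm borrows density matrices from online PCA [11], log-determinant regularizers from bandit PCA [12], and composite mirror descent from [13]. The weak-signal constant comes from minimizing Voiculescu's free Fisher information [14].

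## 3 Mathematical framework

Fix $k\ge1$, $\sigma>0$ and $0<\delta\le\tilde\delta<\infty$. In the algorithm and proofs we rescale so that $\sigma=1$.

**Definition 1.** As in [1], $\mathrm{Tu}(\delta,\Gamma)$ is the set of sequences $(A_t)$ with

$$\delta\le s_k(A_tA_t^\top)\le s_1(A_tA_t^\top)\le\tilde\delta,\qquad\|A_tA_t^\top-A_{t-1}A_{t-1}^\top\|\le\Gamma .$$

An *adaptive adversary* chooses $A_t$ as a randomized function of everything that happened before round $t$, keeping the sequence in $\mathrm{Tu}(\delta,\Gamma)$. Given that history and $A_t$, the sample $x_t$ has law (1).

**Definition 2.** An algorithm maps $x_1,\dots,x_t$ and its own coins to a unit vector $\hat u_t$. The *minimax overlap* is

$$\mathcal V(p,T)=\sup_{\text{algorithms}}\ \inf_{\text{adversaries}}\ \frac1T\sum_{t=1}^T\mathbb E\|U_t^\top\hat u_t\|^2 .$$

*Weak tracking* means that $\mathcal V$ stays bounded away from zero as $p\to\infty$.

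A random guess has overlap $k/p$. For $k=1$, $1-\mathcal V$ is the minimax time average of $d^2$, a cumulative metric of the kind discussed in the appendix of [1].

For $a\ge0$ and a probability measure $\mu$ on $(0,\infty)$, put

$$\psi(t)=t-\log(1+t),\qquad n_a(c)=\frac{ac}{1+ac},\qquad q_\mu(a)=\int n_a\,d\mu .$$

**Definition 3.** A pair $(\mu,F)$ with $F\in L^2(\mu)$ is *feasible* if $\int c^{-1}d\mu\le1$ and

$$2a\operatorname{Cov}_\mu(F,n_a)\ \ge\ \psi\big(\beta q_\mu(a)\big)\qquad\text{for all }a>0.\tag{2}$$

The *critical speed* is $\kappa_c(\beta)=\inf\{\operatorname{sd}_\mu(F):(\mu,F)\text{ feasible}\}$.

To interpret this, suppose that the observer's posterior for a spike is $\mathcal N(0,C/p)$, where $C$ has trace $p$ and eigenvalues $c_i$. Define

$$\mu_C=\frac1{\operatorname{tr}C}\sum_ic_i\,\delta_{c_i},\qquad i_\mu(a)=\int\frac{\log(1+ac)}{c}\,d\mu .$$

Then $i_{\mu_C}(a)=p^{-1}\log\det(I+aC)$ measures the remaining uncertainty at resolution $a$, and $i_\mu'=1-q_\mu$.

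Measure time in units of $p$ samples. We will show that observation lowers $i_\mu(a)$ at rate $\psi(\beta q_\mu(a))$. The adversary can contract the spike's coordinate along the $i$-th eigenvector at rate $F(c_i)-\int F\,d\mu$. This motion has speed $\operatorname{sd}_\mu(F)$ and raises $i_\mu(a)$ at rate $2a\operatorname{Cov}_\mu(F,n_a)$. Condition (2) says that the adversary keeps up at every resolution.

## 4 Minimax lower bound

**Theorem 1 (Lower bound).** *Fix $\kappa>\kappa_c(\beta)$ and $\eta>0$, and let $\Gamma=\kappa\delta/p$. For all large $p$ there is an adaptive adversary, using only past samples and private randomness, against which every algorithm satisfies*

$$\mathbb E\|U_t^\top\hat u_t\|^2\le\eta\qquad\text{for all }t\le\exp(p^{1/3}).$$

The adversary follows a private random matrix whose posterior it keeps exactly Gaussian. The difficulty is that (2) is an inequality at one measure $\mu_*$, while the posterior spectrum keeps changing. A comparison principle resolves this. Wherever the curve $i_\mu$ touches a lowered copy of $i_{\mu_*}$ from above, pushing it back up costs no more at $\mu$ than at $\mu_*$. The proof is in Appendix B.

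## 5 Convergence analysis

The algorithm is built from a dual certificate for Definition 3.

**Lemma 1.** *If $0<\kappa_1<\kappa_c(\beta)$, there are finitely many $a>0$ and weights $\omega_a>0$ such that*

$$J(\mu,\omega):=\sum_a\omega_a\psi(\beta q_\mu(a))-\operatorname{Var}_\mu\Big(\sum_a\omega_a\,a\,n_a\Big)\ge\kappa_1^2$$

*for every probability measure $\mu$ on $(0,\infty)$ with $\int c^{-1}d\mu\le1$.*

For $W,Z\succeq0$, define a concave potential and its Bregman divergence:

$$\Psi(W)=\sum_a\omega_a\log\det(I+apW),\qquad\mathcal B(Z,W)=\Psi(W)+\langle\nabla\Psi(W),Z-W\rangle-\Psi(Z)\ge0 .$$

**Algorithm 1** (parameters $\omega$ and $\lambda>0$). Set $W_0=I/p$. In round $t$, with $W=W_{t-1}$:

1. Compute $N_a=n_a(pW)$, $q_a=\langle W,N_a\rangle$ and
$$G=\sum_a\omega_aa\,(N_a-q_aI),\qquad D=\sum_a\frac{\omega_a\beta}{1+\beta q_a}\big(N_a^2+2\beta q_aN_a\big)-G^2 .$$
2. Set $W^+=W+\beta\,Wx_tx_t^\top W$.
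3. Let $W_t$ minimize $\mathcal B(Z,W^+)+\langle D,Z\rangle+\frac\lambda2\|Z\|_F^2$ over $Z\succeq0$ with $\operatorname{tr}Z=1$.
4. Output an eigenvector of $W_t$, chosen with probability equal to its eigenvalue.

Step 3 amounts to diagonalizing $\nabla\Psi(W^+)+D$ and solving a separable convex problem on the simplex. The algorithm stores $O(p^2)$ numbers.

**Theorem 2 (Tracking below the threshold).** *Fix $0\le\kappa<\kappa_c(\beta)$ and let $\Gamma=\kappa\delta/p$. There are parameters $\omega,\lambda$ and constants $c_0,K>0$, depending only on $(k,\beta,\tilde\delta/\sigma^2,\kappa)$, with the following property. For $p\ge K$, $T\ge Kp$ and every adaptive adversary, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|U_t^\top\hat u_t\|^2\ge c_0 .$$

**Proof sketch.** We follow the divergence $\mathcal B(U_tU_t^\top/k,W_t)$. Drift and observation change it in expectation by at most $\kappa^2-J$, plus a term linear in $U_tU_t^\top/k-W$ and an error. The algorithm does not know $U_t$, but it knows the coefficient $-D$ of the linear term, and Step 3 cancels it. The quadratic penalty absorbs the errors at a cost proportional to the overlap. The divergence cannot decrease forever, so the overlap must be positive on average. The proof is in Appendix C.

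**Corollary.** *Suppose that $T/p\to\infty$ and $T\le\exp(p^{1/3})$. Then $\mathcal V(p,T)\to0$ if $\kappa>\kappa_c(\beta)$, and $\liminf\mathcal V(p,T)>0$ if $\kappa<\kappa_c(\beta)$. The threshold does not depend on the fixed values of $k$ and $\tilde\delta$.*

## 6 The price of adaptivity

**Theorem 3.** *Let $c_\star=\frac{3\pi}{10\sqrt5}\approx0.4215$. For every $\beta>0$,*

$$\max\Big\{2c_\star\psi(\beta),\ \frac{\beta^2}{20\sqrt{1+\beta}}\Big\}\le\kappa_c(\beta)\le\min\Big\{c_\star\beta^2,\ \frac{\beta^{3/2}}{\sqrt2}\Big\}.$$

*In particular, $\kappa_c(\beta)/\beta^2\to c_\star$ as $\beta\to0$.*

For comparison, we record a consequence of the BBP theorem. Its constant is not optimized.

**Proposition 4.** *Let $k=1$, $\tilde\delta=\delta$ and $\kappa\le\beta^2/2$. Let $\hat u_t$ be the top left singular vector of the last $B=\lceil3p/(2\beta^2)\rceil$ samples. For large $p$, $\mathbb E\|U_t^\top\hat u_t\|^2$ is bounded away from zero, uniformly over $t\ge B$ and all deterministic paths in $\mathrm{Tu}(\delta,\kappa\delta/p)$.*

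In this setting, for $\kappa_c<\kappa\le\beta^2/2$, ordinary PCA weakly tracks every fixed path, yet no algorithm tracks an adaptive one. The ratio of the endpoints is at least $\max\{1.18,\sqrt{\beta/2}\}$. Both results are proved in Appendix D.

## 7 Conclusion

Adaptive drift has its own phase transition, and one variational problem yields both the attack and the defense. Several questions remain. Theorem 2 concerns a time average and one direction in the subspace, and does not give the optimal size of the overlap. We have not treated $\kappa=\kappa_c$ or subquadratic memory. The adversary of Theorem 1 is not claimed to be computationally efficient.

## A Preparation for detailed proofs

### A.1 Standard facts

For $t\ge0$, $q\in[0,1]$ and $\int c^{-1}d\mu\le1$,

$$q^2\psi(t)\le\psi(qt),\qquad\psi(t)\le\frac{t^2}{2+t},\qquad q_\mu(a)\ge n_a(1).\tag{3}$$

The first holds because $\psi(t)/t^2=\int_0^1v(1+tv)^{-1}dv$ decreases. The second is $\log(1+t)\ge2t/(2+t)$. The third is Jensen's inequality in the variable $1/c$.

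Two increasing functions have nonnegative covariance. We also use the following facts.

- **(F1)** If $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\|\Sigma\|,\|M\|$ are bounded, then $|x^\top Mx-\operatorname{tr}M\Sigma|\le p^{3/4}$ with probability $1-e^{-\Omega(\sqrt p)}$ (Hanson–Wright [15]).
- **(F2)** For a standard Gaussian $p\times B$ matrix $\Xi$ and $C\succeq0$, we have $\|C^{1/2}\Xi\|\le\sqrt{\operatorname{tr}C}+2\sqrt{B\|C\|}$ with probability at least $1-e^{-B/2}$ ([16, Prop. 10.1] and Gaussian concentration).
- **(F3)** The ordered spectra of symmetric matrices $C,C'$ differ in $\ell_1$ by at most $\|C-C'\|_1$ (Lidskii).

### A.2 Technical lemmas

**Lemma 2.** *Let $\mathcal G$ be a nonempty subset of a Hilbert space whose convex combinations all have norm at least $1/r$. Then the closed convex cone generated by $\mathcal G$ contains an $F$ with $\|F\|\le r$ and $\langle F,g\rangle\ge1$ for all $g\in\mathcal G$.*

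*Proof.* The point $g_0$ of least norm in the closed convex hull satisfies $\langle g_0,g\rangle\ge\|g_0\|^2$ for all $g\in\mathcal G$. Take $F=g_0/\|g_0\|^2$. ∎

We apply this in $L^2(\mu)$ to the functions

$$g_a^\mu=\frac{2a\,(n_a-q_\mu(a))}{\psi(\beta q_\mu(a))}.$$

Condition (2) says exactly that $\langle F,g_a^\mu\rangle\ge1$ for all $a>0$.

**Lemma 3.** *Let $\gamma$ be Gaussian with covariance at most $v^2I$, and let $\nu\ll\gamma$ satisfy $\nu(d\nu/d\gamma>e^\Lambda)\le\eta$, where $\Lambda>0$. Then $\nu$ and $\gamma$ can be coupled within distance $8v\sqrt\Lambda$, except with probability $\eta+e^{-\Lambda}$. The coupling can be chosen measurably in $(\nu,\gamma)$.*

*Proof.* Let $r=4v\sqrt\Lambda$, let $S$ be closed, and let $S^r$ be its closed $r$-neighborhood. If $\gamma(S)<e^{-2\Lambda}$, then $\nu(S)\le\eta+e^{-\Lambda}$. Otherwise Gaussian isoperimetry gives $\gamma(S^r)\ge1-e^{-\Lambda}$. In both cases $\nu(S)\le\gamma(S^r)+\eta+e^{-\Lambda}$.

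By Strassen's theorem [17], this family of inequalities yields a coupling within distance $r$ with failure probability at most $\eta+e^{-\Lambda}$. Now take an optimal coupling for the continuous cost $\min\{1,(\|y-y'\|/r-1)_+\}$. It can be selected measurably [18, Cor. 5.22], and it satisfies the same bound at distance $2r$. ∎

## B Proof of Theorem 1

### B.1 A set of safe spectra

Choose $\kappa_1<\kappa$ and a feasible pair $(\mu_*,F_*)$ with $\int F_*\,d\mu_*=0$ and $\operatorname{sd}_{\mu_*}(F_*)<\kappa_1$. Multiplying both $c$ and $F_*$ by a factor slightly above one preserves (2), so we may assume $m:=\int c^{-1}d\mu_*<1$. Write $q_*,i_*$ for $q_{\mu_*},i_{\mu_*}$. Jensen's inequality gives

$$i_*(a)\le m\log(1+a/m)\le\log(1+a).\tag{4}$$

By (2), (3) and Cauchy–Schwarz,

$$\psi(\beta)\,q_*(a)^2\le2a\sqrt{q_*(a)}\,\Big(\int F_*^2\,n_a\,d\mu_*\Big)^{1/2}.$$

Dominated convergence now gives $q_*(a)^{3/2}/a\to0$ as $a\to0$. We can therefore fix $\alpha>0$ so small that

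$$\bar q=2q_*(2\alpha)+\alpha,\qquad\tau=6(1+\beta)^4\,\bar q/\alpha$$

satisfy $\bar q\le1/8$ and $\kappa_2:=\kappa_1+\tau\sqrt{\bar q}<\kappa$. Put $f_0=\tau\big(n_\alpha(1)-n_\alpha(1/2)\big)$ and $\ell=\min\{1/2,f_0/\beta\}$.

Let $\mathcal K$ be the set of probability measures on $[\ell,\infty)$ with

$$\int c^{-1}d\mu=1,\qquad\int(\alpha c)^3d\mu\le8\bar q,\qquad i_\mu(a)\ge i_*(a)-\alpha^2\quad\text{for all }a\ge0 .\tag{5}$$

It is weakly compact, and by (4) it contains the point mass at $1$. The support condition and the first condition in (5) imply $i_\mu(a)\ge\log(1+a\ell)$. Since $m<1$, the last condition is therefore automatic for $a$ above a constant $\bar a$.

For $\mu\in\mathcal K$, monotonicity of $q_\mu$ and the identity $i_\mu'=1-q_\mu$ give

$$\alpha q_\mu(\alpha)\le\int_0^{2\alpha}q_\mu\le\int_0^{2\alpha}q_*+\alpha^2\le\alpha\bar q .$$

Using also $z\le2z/(1+z)+z^3$ with $z=\alpha c$, we obtain

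$$q_\mu(\alpha)\le\bar q,\qquad\int c\,d\mu\le10\,\bar q/\alpha .\tag{6}$$

### B.2 The comparison principle

**Lemma 4.** *There are $\zeta>0$ and a finite family of functions, each a finite nonnegative combination of the $n_a$, with the following property. For every $\mu\in\mathcal K$, some member $H$ satisfies $\operatorname{sd}_\mu(H)<\kappa_1$ and*

$$\max\big\{i_\mu(a)-i_*(a)+\alpha^2,\ \ 2a\operatorname{Cov}_\mu(H,n_a)-\psi(\beta q_\mu(a))\big\}\ge\zeta\quad\text{for all }a\in[0,\bar a].\tag{7}$$

*Proof.* Fix $\mu$, and let $\mathcal T\subset(0,\bar a]$ be the compact set on which the first entry vanishes. Each point of $\mathcal T$ minimizes the smooth function $i_\mu-i_*$ on $(0,\infty)$. Hence $q_\mu=q_*$ and $q_\mu'\le q_*'$ on $\mathcal T$. Integrate the identities

$$n_an_{a'}=\frac{a\,n_{a'}-a'n_a}{a-a'}\quad(a\ne a'),\qquad n_a^2=n_a-a\,\partial_an_a .$$

They show that the covariance matrices of $(n_a)_{a\in\mathcal T}$ under $\mu$ and $\mu_*$ agree off the diagonal, and that the diagonal is at least as large under $\mu$. So, for finitely supported convex weights $\rho_a$ on $\mathcal T$,

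$$\Big\|\sum_a\rho_ag_a^\mu\Big\|_{L^2(\mu)}\ge\Big\|\sum_a\rho_ag_a^{\mu_*}\Big\|_{L^2(\mu_*)}\ge\frac1{\operatorname{sd}_{\mu_*}(F_*)} .$$

The last step uses feasibility and Cauchy–Schwarz.

Apply Lemma 2, approximate the resulting function by a finite nonnegative combination of the $g_a^\mu$, scale it up slightly, and drop the additive constant. The $g_a^\mu$ have bounded norm on $\mathcal T$. We thus obtain $H$ with $\operatorname{sd}_\mu(H)<\kappa_1$ for which the second entry of (7) is positive on $\mathcal T$. If $\mathcal T$ is empty, take $H=0$.

The maximum in (7) is now positive on all of $[0,\bar a]$. It is jointly continuous in $(\mu,a)$, and $\operatorname{sd}_\mu(H)$ is continuous in $\mu$. So the same $H$ works, with a positive margin, in a neighborhood of $\mu$. Take a finite subcover of $\mathcal K$. ∎

### B.3 One block of observations

Fix a small $\epsilon>0$ and set $B=\lceil\epsilon p\rceil$, $L=\epsilon^{-3/4}$ and $\theta=\beta/(1+\beta)$. Call $C\succ0$ *safe* if $\operatorname{tr}C=p$, $\mu_C\in\mathcal K$ and $\|C\|\le2L$.

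In the rest of Appendix B, we take $\epsilon$ small and then $p$ large. Constants in $O(\cdot)$ depend on neither $\epsilon$ nor $p$. Terms $o(1)$ vanish as $p\to\infty$ with $\epsilon$ fixed. An event is *likely* if it has probability $1-e^{-\Omega(\sqrt p)}$ for fixed $\epsilon$. All bounds are uniform over safe $C$.

**Lemma 5.** *Let $C$ be safe and $\mu=\mu_C$. Let $x_t\sim\mathcal N(0,I+\beta U_tU_t^\top)$, $t\le B$, be independent, with the $U_t$ deterministic. Put*

$$P_s=C^{-1}+\frac1p\sum_{t\le s}\big(\beta I-\theta x_tx_t^\top\big).$$

*It is likely that $P_B\succ0$ and that $C'=P_B^{-1}$ satisfies:*

1. *$\|C'\|=O(L)$, $\ \frac1p\operatorname{tr}C'=1+o(1)$ and $\frac1p\|C'-C\|_1=O(\epsilon)$;*
2. *$\frac{\alpha^3}p\operatorname{tr}C'^4\le8\bar q\,(1+\frac53\epsilon\tau)+O(\epsilon^2)$;*
3. *$\frac1p\log(\det P_B/\det P_0)=\epsilon\psi(\beta)+o(1)$;*
4. *$\frac1p\log\det(I+aC')=i_\mu(a)-\epsilon\psi(\beta q_\mu(a))+O(\epsilon^2)$ for all $a\in[0,\bar a]$.*

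*Proof.* Write $x_t=\xi_t+\sqrt\beta\,U_tg_t$ with independent standard Gaussian $\xi_t,g_t$, and let $X=[x_1,\dots,x_B]$. It is likely that $\sum\|g_t\|^2\le2kB$. By (F2), it is then likely that

$$\|C^{1/2}X\|\le\sqrt p\,\big(1+O(\sqrt{L\epsilon})\big).$$

Since $\theta<1$ and $L\epsilon$ is small, $P_s\succeq\frac{1-\theta}2P_0$ for every $s\le B$. Thus $C_s=P_s^{-1}$ has norm $O(L)$.

The sample $x=x_{s+1}$ is independent of $P_s$. Apply (F1) conditionally, whenever $P_s\succeq\frac{1-\theta}2P_0$. It is likely that $x^\top Mx/p=\operatorname{tr}M/p+o(1)$ for all $s$, for $M=C_s^j$ with $0\le j\le5$, and for $M=(P_s+aI)^{-1}$ with $a\in[0,\bar a]$. For the last family, use a grid of mesh $1/p$. We work on these events.

Let $m_j=\frac1p\operatorname{tr}C_s^{j+1}$. While $m_0$ is near $1$, the Sherman–Morrison formula gives

$$C_{s+1}=C_s-\frac\beta pC_s^2+\frac wp\,C_sxx^\top C_s+E_s,\qquad w=\frac\theta{1-\theta m_0},\quad\|E_s\|_1=o(1).\tag{8}$$

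So $m_0$ has increment $p^{-1}[(w-\beta)m_1+o(1)]$. It starts at $1$, where $w=\beta$. Grönwall's inequality gives $m_0=1+o(1)$ and $w=\beta+o(1)$ throughout the block.

Expanding traces of powers in (8), the increments of $m_1$ and $m_3$ satisfy

$$p\,\Delta m_1=\beta^2m_1^2+o(1),$$

$$p\,\Delta m_3=\beta^2(4m_1m_3+2m_2^2)+4\beta^3m_1^2m_2+\beta^4m_1^4+o(1)\le(1+\beta)^4m_1m_3+o(1).$$

The inequality uses log-convexity of moments, which also gives $m_1\le m_3^{1/3}+o(1)$. Initially $m_3=O(1)$. For small $\epsilon$, both moments therefore stay $O(1)$ and change by $O(\epsilon)$. With (5) and (6) this proves item 2. By (8), $\|C_{s+1}-C_s\|_1=O(1)$, which completes item 1.

Finally, let $r=\frac1p\operatorname{tr}(P_s+aI)^{-1}$. The determinant lemma gives

$$\log\frac{\det(P_{s+1}+aI)}{\det(P_s+aI)}=\beta r+\log(1-\theta r)+o(1)=\psi(\beta)-\psi(\beta(1-r))+o(1).$$

For $a=0$ we have $r=1+o(1)$, which gives item 3. In general (F3) gives $r=1-q_\mu(a)+O(\epsilon)$. Sum over $s$ and subtract the case $a=0$ to get item 4. ∎

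### B.4 Returning to a safe covariance

**Lemma 6.** *Under the conclusions of Lemma 5, there is a safe $C''$ that commutes with $C'$ and satisfies*

$$p^{-1/2}\,\|C''^{1/2}-C'^{1/2}\|_F\le\kappa_2\,\epsilon+O(\epsilon^{9/8}).$$

*Proof.* Take the first $H$ in Lemma 4 that works for $\mu$. Let $F$ be $H+\tau n_\alpha$ minus its $\mu$-mean. By (6), $\operatorname{sd}_\mu(F)\le\kappa_2$. Define $C''$ by replacing each eigenvalue $c$ of $C'$ with

$$\varrho\,\min\{c\,(1-2\epsilon F(c)),\,L\},$$

where $\varrho$ makes the trace equal to $p$.

The functions $cF$, $cF^2$, $cn_\alpha$ and $n_aF$ (for $a\le\bar a$) are $O(1)$-Lipschitz. By item 1 and (F3), their averages over the spectra of $C$ and $C'$ differ by $O(\epsilon)$. By item 2, truncation at $L$ removes $O(L^{-3})=O(\epsilon^{9/4})$ from the normalized trace. Hence $\varrho=1+O(\epsilon^2)$ and $\|C''\|\le2L$.

*Distance.* The multiplication by $1-2\epsilon F$ contributes at most $\epsilon\operatorname{sd}_\mu(F)+O(\epsilon^{3/2})$. Truncation contributes $O(\epsilon^{9/8})$, because $(\sqrt c-\sqrt L)^2\le c-L$ for $c\ge L$. Normalization contributes $O(\epsilon^2)$.

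*Support.* Since $P_B\preceq P_0+(\beta B/p)I$, the eigenvalues of $C'$ are at least $\ell(1-\beta\ell\epsilon)-o(1)$. By (3), $F\le-f_0$ on $(0,1/2]$. The map $c\mapsto c(1-2\epsilon F(c))$ is increasing for small $\epsilon$. As $\beta\ell\le f_0$, the eigenvalues of $C''$ are at least $\ell(1+\epsilon f_0)-O(\epsilon^2)\ge\ell$.

*Third moment.* Let $\mu'=\mu_{C'}$, $z=\alpha c$ and $M'=\int z^3d\mu'$. We have $\int F\,d\mu'=O(\epsilon)$ and $q_{\mu'}(\alpha)\le\bar q+O(\epsilon)$. The function $H$ is increasing, and $\frac{z^4}{1+z}\ge\frac{z^3}2-\frac z{1+z}$. Therefore

$$\int z^3F\,d\mu'\ge\tau\operatorname{Cov}_{\mu'}(n_\alpha,z^3)-O(\epsilon)\ge\tau\big(\tfrac38M'-\bar q\big)-O(\epsilon).$$

By item 2,

$$\int z^3d\mu_{C''}\le(1-3\epsilon\tau)M'+8\epsilon\tau\bar q+O(\epsilon^2)\le8\bar q\,(1-\epsilon\tau/3)+O(\epsilon^2)\le8\bar q .$$

*Uncertainty curve.* By item 4 and Taylor expansion, uniformly in $a\le\bar a$,

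$$i_{\mu_{C''}}(a)=i_\mu(a)+\epsilon\big[2a\operatorname{Cov}_\mu(F,n_a)-\psi(\beta q_\mu(a))\big]+O(\epsilon^2).$$

The bracket is bounded, and $\operatorname{Cov}_\mu(n_\alpha,n_a)\ge0$. By (7), either the bracket is at least $\zeta$, or $i_\mu(a)$ exceeds its required value by at least $\zeta$. In both cases the last condition of (5) is preserved. ∎

### B.5 Proving the theorem

Let $\gamma_C$ be the law of a $p\times k$ matrix with independent $\mathcal N(0,C/p)$ columns. Divide time into blocks of length $B$, and let $\mathcal F_j$ be generated by the samples of the first $j$ blocks. We construct an auxiliary process with the following invariant:

> Before block $j$, there is a safe $\mathcal F_{j-1}$-measurable matrix $C^{(j)}$, and the adversary holds a private matrix $V_j$ whose law given $\mathcal F_{j-1}$ is exactly $\gamma_{C^{(j)}}$.

Start from $C^{(1)}=I$ and $V_0=V_1\sim\gamma_I$. Always take $A_t=\sqrt\delta\,U_t$.

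**Step 1: Motion.** Suppose that the largest principal angle between $\operatorname{ran}V_{j-1}$ and $\operatorname{ran}V_j$ is at most $\kappa B/p$. In block $j$, move from the first subspace to the second in $B$ equal steps along the principal rotation [1], which turns all principal angles proportionally. Each step changes the covariance by at most $\kappa\delta/p$.

If the angle is larger, declare a *violation* and use $\operatorname{ran}V_j$ throughout the block. In both cases $d(\operatorname{ran}U_t,\operatorname{ran}V_j)\le\kappa B/p$ during block $j$.

**Step 2: The posterior is nearly Gaussian.** Condition on $\mathcal F_{j-1}$, and write $C=C^{(j)}$ and $V=V_j$. Let $\mathbb P$ be the joint law of $V$, the block's path $\mathcal U$ and its samples $X$.

The conclusions of Lemma 5 define an event depending only on $X$ and $C$. Conditioning on $(V,\mathcal U)$ shows that it is likely. On this event define $C',C''$ by Lemmas 5 and 6. Off it, put $C'=C''=I$.

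Define a second law $\mathbb Q$ as follows. The matrix $X$ is standard Gaussian, $V$ given $X$ has law $\gamma_{C'}$, and $\mathcal U$ is drawn from its $\mathbb P$-law given $V$. On the event above,

$$\log\frac{d\mathbb P}{d\mathbb Q}=\frac\theta2\sum_tx_t^\top(U_tU_t^\top-VV^\top)x_t+\frac{\beta B}2\|V\|_F^2-\frac{kB}2\log(1+\beta)-\frac k2\log\frac{\det P_B}{\det P_0}.$$

By (F1), it is likely that $V^\top V=I+o(1)$. By item 3 of Lemma 5, the last three terms then add up to $o(p)$.

Given such $V$ and $\mathcal U$, the quadratic forms in the first sum are independent and uniformly sub-exponential. Their means are $\beta(k-\|U_t^\top V\|_F^2)+o(1)=O(\epsilon^2)$, by Step 1. By Bernstein's inequality, it is likely under $\mathbb P$ that $\log(d\mathbb P/d\mathbb Q)\le O(\epsilon^3p)$.

Now factor

$$\frac{d\mathbb P}{d\mathbb Q}=\frac{d\mathbb P_X}{d\mathbb Q_X}\cdot\frac{d\mathbb P_{V|X}}{d\gamma_{C'}}\cdot\frac{d\mathbb P_{\mathcal U|V,X}}{d\mathbb Q_{\mathcal U|V,X}} .$$

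Each factor is a likelihood ratio, so it falls below $e^{-\sqrt p}$ with $\mathbb P$-probability at most $e^{-\sqrt p}$. Hence it is likely that the middle factor is at most $e^{O(\epsilon^3p)}$.

**Step 3: Restoring the invariant.** Apply Lemma 3 conditionally on $\mathcal F_j$, with $v^2=O(L/p)$ and $\Lambda$ a large constant multiple of $\epsilon^3p$. Using the resulting coupling and its knowledge of $V$, the adversary draws $V'$ whose law given $\mathcal F_j$ is exactly $\gamma_{C'}$. Averaging the failure probability over $X$, it is likely that

$$\|V'-V\|_F=O(\sqrt{L\epsilon^3})=O(\epsilon^{9/8}).$$

Set $C^{(j+1)}=C''$ and $V_{j+1}=C''^{1/2}C'^{-1/2}V'$. This restores the invariant.

Given $\mathcal F_j$, the difference $V_{j+1}-V'$ has independent Gaussian columns with covariance $(C''^{1/2}-C'^{1/2})^2/p$. By (F1), its Gram matrix is likely to be $p^{-1}\|C''^{1/2}-C'^{1/2}\|_F^2\,I_k+o(1)$. Lemma 6 then gives

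$$\|V_{j+1}-V_j\|\le\kappa_2\epsilon+O(\epsilon^{9/8}).$$

We also have $d(\operatorname{ran}V_j,\operatorname{ran}V_{j+1})\le\|V_{j+1}-V_j\|/s_k(V_j)$, where $s_k(V_j)=1+o(1)$. Since $\kappa_2<\kappa$, it is likely that block $j+1$ has no violation.

**Step 4: Overlap.** The actual adversary follows this process and freezes the subspace at the first violation. Its path always lies in $\mathrm{Tu}(\delta,\Gamma)$. By a union bound, it agrees with the auxiliary process up to time $\exp(p^{1/3})$ with probability $1-o(1)$.

In the auxiliary process, let $t$ lie in block $j$. The vector $\hat u_t$ is a function of $\mathcal F_j$ and independent coins, so the invariant gives $\mathbb E\|V_{j+1}^\top\hat u_t\|^2\le2kL/p$. It is likely that $V_{j+1}^\top V_{j+1}=I+o(1)$ and $d(\operatorname{ran}U_t,\operatorname{ran}V_{j+1})\le2\kappa B/p$. Therefore

$$\mathbb E\|U_t^\top\hat u_t\|^2\le2\kappa\epsilon+o(1).$$

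Choose $\epsilon$ small enough that also $2\kappa\epsilon<\eta$. ∎

## C Proofs of Lemma 1 and Theorem 2

### C.1 Proof of Lemma 1

Allow $\mu$ to have mass at $c=\infty$, with $n_a(\infty)=1$. The measures with $\int c^{-1}d\mu\le1$ then form a weakly compact convex set. The function $J$ is continuous and convex in $\mu$, and concave in the finitely supported weights $\omega\ge0$. Fan's minimax theorem [19] gives $\sup_\omega\min_\mu J=\min_\mu\sup_\omega J$.

If the lemma fails, some $\mu$ has $J(\mu,\omega)\le\kappa_1^2$ for all $\omega$. For a convex combination $g=\sum\rho_ag_a^\mu$, choose $\omega_a=2\kappa_1^2\rho_a/\psi(\beta q_\mu(a))$. Then $J=2\kappa_1^2-\kappa_1^4\|g\|^2$, so $\|g\|\ge1/\kappa_1$.

Lemma 2 yields an $F$ that satisfies (2) and has $\operatorname{sd}_\mu(F)\le\kappa_1$. By (2), $\psi(\beta\mu\{\infty\})\le2a\kappa_1$ for all $a>0$, so $\mu\{\infty\}=0$. Thus $(\mu,F)$ is feasible, contradicting $\kappa_1<\kappa_c$. ∎

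### C.2 Proof of Theorem 2

Take $\omega$ from Lemma 1 with $\kappa<\kappa_1<\kappa_c$. Put $Z_t=U_tU_t^\top/k$ and $Z_0=Z_1$. The value $\Psi(Z_t)$ does not depend on $t$.

Constants in $O(\cdot)$ below do not depend on $p$, $t$, $\lambda$ or the adversary. We have $\|G\|,\|D\|=O(1)$ and $p^{-1/2}\le\|W_t\|_F\le1$. Let $\mathbb E_t$ denote expectation given the history and $A_t$, and write $W=W_{t-1}$.

**Step 1: Drift.** Multiplying the drift constraint by $I-U_{t-1}U_{t-1}^\top$ shows that $d(\operatorname{ran}U_{t-1},\operatorname{ran}U_t)\le\Gamma/\delta=\kappa/p$. In bases of principal vectors, $U_{t-1}=U_t+E$ with $\|E\|\le\kappa/p+O(p^{-3})$.

The gradient $\nabla\Psi(W)$ equals $-pG$ plus a multiple of $I$. Hence

$$\begin{aligned}\mathcal B(Z_t,W)-\mathcal B(Z_{t-1},W)&=\tfrac pk\big(2\langle GU_t,E\rangle+\langle E,GE\rangle\big)\\&\le\kappa^2+\langle G^2,Z_t\rangle+O(1/p).\end{aligned}\tag{9}$$

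**Step 2: Observation.** Explicitly,

$$\mathcal B(Z,W)=\sum_a\omega_a\big[\log\det(I+apW)+ap\langle I-N_a,Z\rangle-\operatorname{tr}N_a\big]-\Psi(Z).$$

Define the nonnegative quadratic forms

$$z_a=x_t^\top WN_ax_t,\qquad y_a=x_t^\top N_a\big(Z_t+\tfrac1{ap}I\big)N_ax_t .$$

When $W$ is replaced by $W^+$, the log-determinant grows by $\log(1+\beta z_a)$. By Sherman–Morrison, $N_a$ grows by $\frac{\beta}{ap(1+\beta z_a)}N_ax_tx_t^\top N_a$. Thus

$$\mathcal B(Z_t,W^+)-\mathcal B(Z_t,W)=\sum_a\omega_a\Big[\log(1+\beta z_a)-\frac{\beta y_a}{1+\beta z_a}\Big].$$

Since $\|WN_a\|_F\le\|W\|_F$ and $\|A_tA_t^\top\|_F=O(1)$, we have $\mathbb E_t(z_a-q_a)^2=O(\|W\|_F^2)$. The matrix defining $y_a$ has bounded trace, so $\mathbb E_ty_a^2=O(1)$. By Cauchy–Schwarz, replacing $z_a$ with $q_a$ changes the expectation by $O(\|W\|_F)$.

Next use $A_tA_t^\top\succeq\beta U_tU_t^\top$, the bound $\frac1k\|U_t^\top N_aU_t\|_F^2\ge\langle N_a,Z_t\rangle^2$, and the identity $N_a/(ap)=W(I-N_a)$. They give

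$$\begin{aligned}\mathbb E_ty_a&\ge\langle N_a^2,Z_t\rangle+\beta\langle N_a,Z_t\rangle^2+q_a-\langle N_a^2,W\rangle\\&\ge q_a(1+\beta q_a)+\langle N_a^2+2\beta q_aN_a,\;Z_t-W\rangle .\end{aligned}$$

The second line bounds the square by its tangent at $q_a$.

The measure $\mu=\mu_{pW}$ satisfies $\int c^{-1}d\mu=\operatorname{rank}(W)/p\le1$. It has $q_\mu(a)=q_a$ and $\operatorname{Var}_\mu(\sum\omega_aan_a)=\langle G^2,W\rangle$. Adding (9) and applying Lemma 1, we obtain

$$\mathbb E_t\mathcal B(Z_t,W^+)-\mathcal B(Z_{t-1},W)\le\kappa^2-\kappa_1^2-\langle D,Z_t-W\rangle+O(\|W\|_F).\tag{10}$$

**Step 3: Correction.** Optimality of $W_t$ gives

$$\langle\nabla\Psi(W^+)-\nabla\Psi(W_t)+D+\lambda W_t,\;Z_t-W_t\rangle\ge0 .$$

By the three-point identity for Bregman divergences, this is

$$\mathcal B(Z_t,W_t)-\mathcal B(Z_t,W^+)\le\langle D+\lambda W_t,Z_t-W_t\rangle-\mathcal B(W_t,W^+).\tag{11}$$

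When (10) and (11) are added, the terms $\langle D,Z_t\rangle$ cancel. It remains to bound

$$\langle D,W-W^+\rangle+\big[\langle D,W^+-W_t\rangle-\mathcal B(W_t,W^+)\big].\tag{12}$$

We have $\|W^+-W\|_1=\beta\|Wx_t\|^2$, whose conditional $L^2$ norm is $O(\|W\|_F^2)$. This bounds the first term, and also gives $\mathbb E_t\|W^+\|_F^2=O(\|W\|_F^2)$.

For the bracket, fix one $a$ in the support of $\omega$. By Taylor's theorem,

$$\mathcal B(W_t,W^+)\ge\tfrac{\omega_a}2\|R^{-1/2}(W_t-W^+)R^{-1/2}\|_F^2,\qquad R=\bar W+\tfrac1{ap}I,$$

for some $\bar W$ on the segment from $W^+$ to $W_t$. The bracket in (12) is therefore at most

$$\frac{\|R^{1/2}DR^{1/2}\|_F^2}{2\omega_a}\le\frac{\|D\|^2\|R\|_F^2}{2\omega_a}=O\big(\|W^+\|_F^2+\|W_t\|_F^2\big).$$

**Step 4: Summation.** Put $\chi=\kappa_1^2-\kappa^2>0$. For a constant $K_0$ independent of $\lambda$, the previous steps give

$$\mathbb E\big[\mathcal B(Z_t,W_t)-\mathcal B(Z_{t-1},W_{t-1})\big]\le-\chi+\mathbb E\big[\lambda\langle W_t,Z_t\rangle-\lambda\|W_t\|_F^2+K_0\|W_{t-1}\|_F+K_0\|W_t\|_F\big].$$

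Choose $\lambda=2K_0^2/\chi$, so that $2K_0r-\lambda r^2\le\chi/2$ for all $r$. Sum over $t$, using $\|W_0\|_F\le\|W_T\|_F$, $\mathcal B\ge0$ and $\mathcal B(Z_0,W_0)\le p\sum_a\omega_a\log(1+a)$. The result is

$$\frac\lambda T\sum_{t=1}^T\mathbb E\langle W_t,Z_t\rangle\ge\frac\chi2-O(p/T).$$

Since $\mathbb E\|U_t^\top\hat u_t\|^2=k\,\mathbb E\langle W_t,Z_t\rangle$, the theorem holds with $c_0=k\chi/(4\lambda)$ and $K$ large. ∎

## D Proofs of Theorem 3 and Proposition 4

### D.1 The order of $\kappa_c$

For any feasible pair, (2) gives $\operatorname{sd}_\mu(F)\ge\psi(\beta q)/(2a\sqrt q)$, where $q=q_\mu(a)$. The right side increases in $q$. Take $a=1/(1+\beta)$, so that $q\ge1/(2+\beta)$. By (3),

$$\operatorname{sd}_\mu(F)\ge\frac{\psi(1)\,\beta^2(1+\beta)}{2(2+\beta)^{3/2}}\ge\frac{\beta^2}{20\sqrt{1+\beta}} .$$

For the upper bound, put $r=1/(1+2\beta)$. Let $1/c$ equal $r$ with probability $r$, and $1+r$ otherwise, so that its mean is $1$. Let $F=b\,\mathbf 1\{1/c=r\}$ for a constant $b$. With $\Delta=(r+a)(1+r+a)$,

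$$q_\mu(a)=\frac{a(2r+a)}\Delta,\qquad2a\operatorname{Cov}_\mu(F,n_a)=\frac{2br(1-r)\,a^2}\Delta .$$

By (3) and $2\Delta\ge(2r+a)(1+r+a)$,

$$\psi(\beta q_\mu(a))\le\frac{\beta^2a^2}\Delta\cdot\frac{2r+a}{1+r+(1+\beta)a}=\frac{\beta^2a^2}{(1+\beta)\Delta}.$$

So the pair is feasible when $2br(1-r)=\beta^2/(1+\beta)$. In that case

$$\operatorname{sd}_\mu(F)=\frac{\beta^2(1+2\beta)}{2(1+\beta)\sqrt{2\beta}}\le\frac{\beta^{3/2}}{\sqrt2}.$$

### D.2 The weak-signal constant

Substitute $1/c=\frac52(1-\xi)$ and $a=\frac52(s-1)$. The conditions on $\mu$ become $\xi<1$ and $\mathbb E\xi\ge3/5$. Put $S(s)=\mathbb E(s-\xi)^{-1}$. Then $n_a=(s-1)/(s-\xi)$ and $q_\mu(a)=(s-1)S(s)$.

Let $\kappa_0$ be the infimum of $\operatorname{sd}(F)$ over such laws and functions, subject to

$$\operatorname{Cov}\big(F,(s-\xi)^{-1}\big)\ge S(s)^2\qquad\text{for all }s>1.\tag{13}$$

Since $\psi(\beta)q^2\le\psi(\beta q)\le\beta^2q^2/2$, we have $\psi(\beta)\kappa_0/5\le\kappa_c\le\beta^2\kappa_0/10$. It remains to show that $\kappa_0=3\pi/\sqrt5$.

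*Upper bound.* Let $\xi$ have density $h(x)=\frac32\sqrt x$ on $(0,1)$, which has mean $3/5$. Write $S_h$ for the corresponding $S$, and set

$$f(x)=2\,\mathrm{p.v.}\!\int\frac{h(y)}{x-y}\,dy=3\sqrt x\,\log\frac{1+\sqrt x}{1-\sqrt x}-6 .$$

Antisymmetry gives $\mathbb Ef=0$, and partial fractions give equality in (13) for $F=f$. The Hilbert transform identity $\int f^2h=\frac{4\pi^2}3\int h^3$ (see [14]) yields $\mathbb Ef^2=9\pi^2/5$.

*Lower bound.* The function $f$ extends analytically to $\mathbb C\setminus[1,\infty)$ as

$$f(z)=-6+3\int_1^\infty\sqrt s\,\Big(\frac1{s-z}-\frac1s\Big)ds .\tag{14}$$

In the upper half-plane, $f(z)=2S_h(z)+3\pi i\sqrt z$, because the two sides agree on $(0,1)$. Thus $f(z)^2+9\pi^2z$ vanishes at infinity and grows at most like a squared logarithm at $1$. On the upper side of the cut its imaginary part is $12\pi\sqrt s\,S_h(s)$. Cauchy's formula gives

$$f(x)^2+9\pi^2x=12\int_1^\infty\frac{\sqrt s\,S_h(s)}{s-x}\,ds\qquad(x<1).\tag{15}$$

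Averaging (15) under $h$ shows that $\int_1^\infty\sqrt s\,S_h^2\,ds=3\pi^2/5$.

Now take any $(\xi,F)$ satisfying (13). We have $S(s)\le1/(s-1)$, and (13) implies $S(s)^2\le\operatorname{sd}(F)/(s-1)$. So the right side of (15) has finite mean, and $f(\xi)\in L^2$. Average (15), using $2S_hS\le S_h^2+S^2$ and $\mathbb E\xi\ge3/5$:

$$6\int_1^\infty\sqrt s\,S^2\,ds\ge\mathbb Ef^2+\frac{9\pi^2}5\ge\frac{6\pi}{\sqrt5}\,(\mathbb Ef^2)^{1/2}.$$

On the other hand, (13) and (14) give

$$\operatorname{sd}(F)\,(\mathbb Ef^2)^{1/2}\ge\operatorname{Cov}(F,f)\ge3\int_1^\infty\sqrt s\,S^2\,ds>0 .$$

Fubini's theorem applies because the integrand in (14) has constant sign for each real $z<1$. Hence $\operatorname{sd}(F)\ge3\pi/\sqrt5$, which completes the proof of Theorem 3. ∎

### D.3 Proof of Proposition 4

We use the following form of [3, Theorems 2.8–2.9 and Section 3.1]. Let $\Xi$ be a standard Gaussian $p\times B$ matrix, with $B/p$ tending to a positive constant. Let $S$ be deterministic of bounded rank, with $\|S\|=O(\sqrt p)$, $s_1(S)^2\ge1.05\sqrt{pB}$ and $s_2(S)^2\le\sqrt{pB}/2$. Then, with probability tending to one:

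- the top two singular values of $S+\Xi$ differ by $\Omega(\sqrt p)$;
- the top left singular vectors of $S$ and $S+\Xi$ have overlap $\Omega(1)$.

The constants do not depend on the rank bound. Uniformity in $S$ follows by passing to subsequences.

Choose the signs of the unit spikes $u_s$ so that consecutive angles are acute. Within the window, the path has angular length at most $3/4+o(1)$. The data matrix is $S+\Xi$, where $S=\sqrt\beta\,[g_su_s]_s$ with standard Gaussian $g_s$ independent of $\Xi$.

With probability tending to one, $\|S\|_F^2=\beta B(1+o(1))$. Testing against the middle spike and using $\cos^2(3/8)>0.865$ gives

$$s_1(S)^2\ge0.86\,\beta B\ge1.05\sqrt{pB},\qquad s_2(S)^2\le0.15\,\beta B\le\sqrt{pB}/2 .$$

Truncating $S$ to rank $r$ changes it by at most $\|S\|_F/\sqrt r$ in operator norm. Apply the cited result for a large fixed $r$, and then Wedin's $\sin\theta$ theorem. We obtain $\mathbb E[\langle\hat u_t,v\rangle^2\mid S]=\Omega(1)$, where $(v,w)$ is the top singular pair of $S$.

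By Perron–Frobenius, $v$ can be taken to be a nonnegative combination of the $u_s$. Hence $\langle v,u_t\rangle\ge\cos(3/4)-o(1)$. Given $S$, the data are invariant in law under $Y\mapsto(I-2vv^\top)Y(I-2ww^\top)$. So $\mathbb E[\hat u_t\hat u_t^\top\mid S]$ commutes with $vv^\top$, and

$$\mathbb E[\langle\hat u_t,u_t\rangle^2\mid S]\ge\langle v,u_t\rangle^2\,\mathbb E[\langle\hat u_t,v\rangle^2\mid S]=\Omega(1).\qquad∎$$
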